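# On the number of circuits from the circular ensembles with the same Born distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Born distributions of circuits drawn from the symmetric spaces AI, AII and DIII are known to be hard to learn. We ask how much of the circuit remains hidden from an observer who knows them exactly, for every computational basis input. For DIII only trivial signs remain hidden. For the three circular ensembles the data leave finitely many candidates up to phases, but with high probability at least $1.46^N$ of these are macroscopically different, where $N$ is the dimension of the ensemble. In the unitary case this disproves the published upper bound $2^{d(d-3)/2}$ on the number of isolated $d\times d$ unitaries with prescribed moduli. The main technical step is an asymptotic evaluation of the Jacobian of the map $U\mapsto(|U_{ij}|^2)$, including control of its smallest singular values.

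## 1. Introduction

A unitary $U$ on $\mathbb C^d$ has one Born distribution $P_j(i)=|U_{ij}|^2$ for each computational basis input $j$. Nietner et al. [1] showed that, for Haar random $U$, even one of these distributions is hard to learn from statistical queries. West [2] extended this to the circular orthogonal and symplectic ensembles (the symmetric spaces AI and AII) and to DIII, with essentially the same bound in each case. We suppose instead that this cost has been paid, for every input and with no error, and ask:

> *How much of a circuit drawn from one of these ensembles is still unknown once all of its Born distributions are known?*

Phases attached to the input and output basis states are invisible, and we regard them as a gauge freedom. For AI, AII and the circular unitary ensemble (type A), the number of remaining parameters equals the number of independent Born probabilities. One therefore expects finitely many solutions, and might hope for only a few. The answer is as follows.

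**Theorem 1** (Informal). *The Born distributions of a random circuit from DIII determine it up to signs. Those of a random circuit from a circular ensemble of dimension $N$ are shared by between $1.46^N$ and $4^N$ inequivalent circuits, and the lower bound holds for circuits that are pairwise far apart.*

Recovering a unitary from its moduli is an old problem in particle physics [3]. For $d=3$ there are generically two solutions, which are complex conjugates, and for $d=4$ there can be more [3, 4]. Karabegov [5] proved that $U\mapsto(|U_{ij}|^2)$ is a submersion almost everywhere on the unitary group, so generic solutions are isolated up to gauge; see also [6]. Diţă [7, Theorem 1] stated that the number of discrete solutions, up to gauge and conjugation, is at most $2^{d(d-3)/2}$. In type A we have $N=d^2$, and $1.46>\sqrt2$, so that bound fails for most unitaries in every large dimension. We know of no earlier lower bound on the typical number of solutions that grows with $d$.

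The proof compares the volume of the ensemble with the volume of the set of possible data. This requires the Jacobian to within a factor $e^{o(d^2)}$. The difficulty is that the Jacobian matrix has order $d^4$ entries but depends on only order $d^2$ random parameters, so the usual independence arguments for small singular values are unavailable.

In Section 2 we state Theorem 1 formally and collect some tools. In Section 3 we evaluate the Jacobian, and in Section 4 we prove Theorem 1. Section 5 discusses what remains open. The proofs of four auxiliary lemmas are in Appendix A.

## 2. Preliminaries

Throughout, $d$ is large (and even for AII and DIII), and $\ell=\log d$. The letters $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes a quantity bounded by $d^C$. We write $x\lesssim y$ for $x\le\ell^Cy$. "With high probability" means with probability tending to one. The Hilbert–Schmidt inner product $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$ has norm $\|\cdot\|$. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$.

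### 2.1 Learning from exact Born distributions

Let $M$ be the space of all, symmetric or antisymmetric complex $d\times d$ matrices, for A, AI and AII respectively. Put $L=M\cap\mathbb U(d)$, so that
$$N:=\dim_{\mathbb C}M=\dim_{\mathbb R}L=d^2,\quad \tfrac12d(d+1),\quad \tfrac12d(d-1).$$
The uniform measure on $L$ is the law of $g$, $g^{\mathsf T}g$ or $g^{\mathsf T}Jg$, where $g$ is Haar random in $\mathbb U(d)$ and $J$ is the symplectic form. The DIII ensemble is the law of $g^{\mathsf T}Jg$ with $g$ Haar random in $\mathbb O(d)$. The conventions of [2] differ from these by a signed permutation of the outputs.

We use the orthonormal basis $(e_a)$ of $M$ made of the matrices $E_{ij}$ in type A, and of $(E_{ij}\pm E_{ji})/\sqrt2$ otherwise, together with $E_{ii}$ in type AI. The coordinates of $U$ are $u_a$, and the data are
$$B(U)=(|u_a|^2)_a\in\mathbb R^N.$$
A vector $\Theta\in\mathbb R^N$ acts on $M$ by $\Theta e_a=\Theta_ae_a$, that is, by entrywise multiplication with a real matrix $(\Theta_{ij})$.

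Let $\Gamma$ be the space of vectors $\Theta_{ij}=\alpha_i+\beta_j$, with $\alpha=\beta$ for AI and AII. Put $N'=N-\dim\Gamma\ge N-2d$. The *class* of $U$ is $\{e^{i\Theta}U:\Theta\in\Gamma\}$, and
$$\operatorname{dist}(U,V)=\min_{\Theta\in\Gamma}\|U-e^{i\Theta}V\|.$$
Unitaries at distance at least $\varepsilon\sqrt d$ satisfy $|\operatorname{tr}U^\dagger V|/d\le1-\varepsilon^2/2$ in every gauge.

**Theorem 1** (Formal). *Let $\gamma$ be Euler's constant and*
$$c_*=\tfrac12\log2\pi-\tfrac12\gamma-\tfrac14=0.3803\ldots,\qquad e^{c_*}=1.4627\ldots$$
*For every $\theta>0$ there is $\varepsilon>0$ such that the following hold for $U$ drawn from A, AI or AII.*

*(i) Consider any measurable rule that maps $B(U)$ to a list of at most $e^{(c_*-\theta)N}$ matrices in $M$. The probability that some $V$ in the list has $\operatorname{dist}(U,V)\le\varepsilon\sqrt d$ tends to zero, uniformly over rules.*

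*(ii) With high probability there are at least $e^{(c_*-\theta)N}$ matrices $V\in L$ with $B(V)=B(U)$ whose pairwise distances are at least $\varepsilon\sqrt d$.*

*(iii) Almost surely, the solutions $V\in L$ of $B(V)=B(U)$ form at most $4^N$ classes.*

*For $U$ drawn from DIII, almost surely the only members of DIII with the same Born distributions are $\pm DUD$, with $D$ a diagonal sign matrix.*

Part (i) covers every learner that prepares and measures in the computational basis, however many samples or statistical queries it uses.

### 2.2 Entries and volumes

For $X\in M$ define $\sigma_XY=XY^\dagger X$. If $X\in L$, this is an antilinear isometric involution of $M$. Hence $P_{ab}(X)=|\langle e_b,\sigma_Xe_a\rangle|^2$ is a symmetric doubly stochastic matrix. Put $\mu=\max_{ij}|U_{ij}|$.

**Lemma 1.** *Each $|u_a|^2$ has density at most $Cd$, and $\Pr[|u_a|^2>x/d]\le e^{-cx}$. With high probability:*

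*(a) $\mu\le\ell/\sqrt d$, $\ \sum_a|u_a|^{-2}\le\ell^2d^3$, and $\sum_a|u_a|^{-1}\le CN\sqrt d$;*

*(b) $\sum_a\log|u_a|^2=N(\log(d/N)-\gamma)+o(N)$;*

*(c) for every $V\in L$ whose entries have moduli within $d^{-2}$ of those of $U$, each row of $P(V)$ has at least $2N/3$ entries exceeding $c/N$.*

The map $B$ takes values in the $N'$-dimensional polytope $\mathcal P\subset\mathbb R^N$ defined by double stochasticity.

**Lemma 2.** *In the Euclidean metrics of $M$ and $\mathbb R^N$,*
$$\log\operatorname{Vol}L=\frac N2\Big(\log\frac{2\pi d}N+\frac32\Big)+O(d\ell),\qquad\log\operatorname{Vol}\mathcal P\le N\Big(1+\log\frac dN\Big)+O(d\ell).$$

### 2.3 The Berezin transform

For $U\in L$ with all $u_a\ne0$, define a second antilinear isometric involution by $(\tau_UY)_a=(u_a/\bar u_a)\bar Y_a$, and put
$$W_U=\sigma_U\tau_U.$$
We omit the subscript when it is clear. In type A, the unitary $W$ is equivalent to the *Berezin transform* of Karabegov [5], who related its fixed space to the kernel of $dB$. We need a metric version of that relation.

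The tangent space $T_UL$ is $\ker(1+\sigma)$, and a real orthonormal basis of it is a complex orthonormal basis of $M$. The fixed space of $\tau$ is $\{\Theta U:\Theta\in\mathbb R^N\}$. For all $Y$,
$$\|(1-W)Y\|=\|\sigma Y-\tau Y\|.\tag{1}$$

The operator $|1-W|^2=2-\sigma\tau-\tau\sigma$ commutes with $\sigma$ and $\tau$, and both involutions fix $\Gamma U$. Let
$$s_1\le\dots\le s_{N'}$$
be the eigenvalues of $|1-W|$ on $(\Gamma U)^\perp$. They depend only on the class of $U$. The eigenvectors can be chosen all in $T_UL$, or all of the form $\Theta U$.

For $Y\in T_UL$ we have $dB(Y)_a=\bar u_a((1+\tau)Y)_a$, and (1) gives $\|(1+\tau)Y\|=\|(1-W)Y\|$. So if all $|u_a|\le1$, the Jacobian of $B:L\to\mathcal P$ satisfies
$$\operatorname{Jac}(U)\ge\prod_a|u_a|\prod_rs_r.\tag{2}$$

### 2.4 Regularity

For $x>0$ put $R_x(V)=x(x+1-W_V)^{-1}$, which is a contraction.

**Lemma 3.** *With high probability there is a ball $\mathcal B\subset L$ about $U$, of radius $1/\mathrm{poly}$, on which all coordinates have modulus at least $1/\mathrm{poly}$ and*
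$$\|\partial_YR_x(V)\|_{\rm op}\le\mathrm{poly}\,\|Y\|$$
*for all $V\in\mathcal B$, $Y\in T_VL$ and $x\in\{1,\frac12,\frac14,\dots,2^{-d^3}\}$.*

The point is that this bound is independent of $x$.

**Lemma 4.** *Let $2^{-d^3}\le\nu\le1$ and $1/\mathrm{poly}\le t_0\le1/24$. Suppose a smooth vector-valued function satisfies $\|F\|\le\nu$ and $\|F^{(p)}\|\le\mathrm{poly}\cdot8^p$ on $[-t_0,t_0]$ for all $p$. Then $\|F^{(p)}(0)\|\le\mathrm{poly}^{p+1}\nu$ for all $p$.*

## 3. The Jacobian in the circular ensembles

The goal of this section is the following result. Put $\eta=d^{-1/15}$.

**Theorem 2.** *For A, AI and AII, with high probability:*

*(a) for every $\delta\ge\eta$, at most $C\delta N$ eigenvalues $w$ of $W$ satisfy $|1-w|\le\delta$;*

*(b) if $s_r<e^{-\ell^3}$, then $\log(1/s_r)\lesssim d^{23/12}/r$;*

*(c) $\big|\sum_r\log s_r\big|\lesssim\eta N$.*

### 3.1 The bulk of the spectrum

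If the phases in $\tau$ were uniform and independent of each other and of $\sigma$, spectral averaging would make the mean spectral measure of $W$ uniform on the circle. We imitate that argument by a Schwinger–Dyson integration by parts. Put $G=(1-\rho W)^{-1}$ and $m(\rho)=N^{-1}\operatorname{tr}G-1$.

**Lemma 5.** *For $0\le\rho\le1-\eta$ we have $\mathbb E|m(\rho)|^2\le C\eta^2$.*

*Proof.* Consider the tangent vector field
$$\xi_a=(1-\sigma)(iu_ae_a)=iu_ae_a+i\bar u_a\sigma e_a.$$
Writing $u_a=x+iy$, this is $2(x\nabla y-y\nabla x)$. The geodesic $e^{tYU^\dagger}U$ has acceleration $-YY^\dagger U$ at $t=0$, and $\sum YY^\dagger=(N/d)1$ over an orthonormal basis of $M$. Thus $x$ and $y$ are Laplace eigenfunctions with the same eigenvalue, and $\xi_a$ is divergence free.

Write $W=QD$, where $QY=UY^{\mathsf T}U$ and $D=\operatorname{diag}(\bar u_b/u_b)$. Since
$$|\langle e_b,\sigma e_a\rangle|\le2\mu^2,\tag{3}$$
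differentiation gives
$$\xi_aW=-2iW(|e_a\rangle\langle e_a|+A_a)+F_a.$$
Here $A_a$ is diagonal with $|(A_a)_{bb}|\le C\mu^3/|u_b|$, and $\|F_a\|_{\rm op}\le C\mu$.

Put $\zeta=\mu+\mu^3(N^{-1}\sum_b|u_b|^{-2})^{1/2}$. As $\|G\|_{\rm op}\le\eta^{-1}$,
$$\frac1N\sum_a\|A_aGe_a\|^2\le\frac{C\mu^6}N\sum_b|u_b|^{-2}\sum_a|G_{ba}|^2\le C\eta^{-2}\zeta^2.$$
Now use $\xi_aG=\rho G(\xi_aW)G$, $\ \rho GW=G-1$ and $\operatorname{Re}G_{aa}\ge1/2$. We obtain
$$\frac1N\sum_a\big|\xi_a\log G_{aa}+2i(G_{aa}-1)\big|\le C\eta^{-2}\zeta.$$
Also $|\xi_am|\le N^{-1}\eta^{-2}\|\xi_aW\|_{\rm tr}\le C\eta^{-2}\zeta$, and $|\log G_{aa}|\le C/\eta$.

By Lemma 1, $\mathbb E(\sum|u_b|^{-2})^{3/4}\le\sum\mathbb E|u_b|^{-3/2}\le CNd^{3/4}$. Hölder's inequality and the tail bound in Lemma 1 then give $\mathbb E\zeta\lesssim d^{-1/2}+d^{-3/2}d^{5/6}$. In particular $\mathbb E\zeta\le d^{-1/3}$.

Finally, $\mathbb E\,\xi_a(\bar m\log G_{aa})=0$. The singular sets $u_b=0$ cause no difficulty: the function is bounded, and a cutoff at $|u_b|=\delta$ has gradient $O(1/\delta)$ on a set of measure $O(d\delta^2)$. Averaging this identity over $a$ gives $\mathbb E|m|^2\le C\eta^{-3}d^{-1/3}=C\eta^2$. ∎

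With high probability, then, $|m(1-\delta)|\le1/2$ for all $\delta=2^j\eta\le1$. We have
$$|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2,\qquad\sum_w\frac{1-\rho^2}{|1-\rho w|^2}=N(1+2\operatorname{Re}m).$$
For those $\delta$ it follows that
$$\sum_w\frac{\delta^2}{\delta^2+|1-w|^2}\le2\delta N.\tag{4}$$
This proves Theorem 2(a).

### 3.2 The smallest singular values

Fix $U$ satisfying the conclusions of Lemmas 1 and 3. The rest of this subsection is deterministic.

The plan is as follows. A tiny singular value produces a long curve $e^{it\Theta}U$ that is almost unitary. Along this curve the tangent spaces of $L$, rotated back by $e^{-it\Theta}$, depend almost rationally on $t$, and this limits how far they can travel. Their speed is bounded below, so the curve cannot be too long. The first steps are quantitative analogues of the theorem of Hartman and Nirenberg on degenerate gradient maps [8]. The length bound adapts Kronecker's theorem on Hankel operators of finite rank [9].

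For $X(t)=e^{it\Theta}X$ and $p\ge1$, the $p$th derivative of $X(t)X(t)^\dagger$ is $i^pH_p(X(t))$, where
$$H_p(X)=\sum_{j=0}^p(-1)^j\binom pj(\Theta^{p-j}X)(\Theta^jX)^\dagger.$$

**Lemma 6.** *There is $t_0=1/\mathrm{poly}$ with the following property. Let $V_0$ lie in the ball $\frac12\mathcal B$ of half the radius, let $\|\Theta\|_\infty\le2$, and suppose $\|(1-W_{V_0})\Theta V_0\|\le\nu$ with $\nu\ge2^{-d^3}$. Then $X(t)=e^{it\Theta}V_0$ satisfies $\|X(t)X(t)^\dagger-1\|\le\mathrm{poly}\cdot\nu$ for $|t|\le t_0$.*

*Proof.* We first show that every $V\in\mathcal B$ satisfies
$$\|H_2(V)\|\le\mathrm{poly}\,(\|H_1(V)\|+2^{-d^3}).\tag{5}$$
Take $\sigma,\tau,W$ at $V$. Put $v=\Theta V$ and $\alpha=\|H_1(V)\|=\|v-\sigma v\|=\|(1-W)v\|$.

For a unit tangent vector $Y$ we have
$$\partial_YW=x^{-1}(x+1-W)(\partial_YR_x)(x+1-W).$$
Choose a dyadic $x$ within a factor two of $\min(1,\alpha+2^{-d^3})$. Since $W$ is normal, Lemma 3 gives
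$$|\langle v,(\partial_YW)v\rangle|\le\mathrm{poly}\cdot x^{-1}(x\|v\|+\alpha)^2\le\mathrm{poly}\,(\alpha+2^{-d^3}).$$

On the other hand, $\langle v,Wv\rangle=\langle\tau v,\sigma v\rangle$. Differentiating with $v$ fixed,
$$\langle v,(\partial_YW)v\rangle=-2i\operatorname{Im}\langle\Theta^2V,Y\rangle+2\langle vV^\dagger v,Y\rangle+O(\mathrm{poly}\cdot\alpha).$$
Put $q=vV^\dagger v-\Theta^2V$. Taking imaginary parts, with $Y$ proportional to $i(1+\sigma)q$, gives $\|(1+\sigma)q\|\le\mathrm{poly}\,(\alpha+2^{-d^3})$.

Since $vv^\dagger V=vV^\dagger(\sigma v)$ and $\sigma(vV^\dagger v)=(\sigma v)V^\dagger(\sigma v)$, we also have $H_2(V)V=-(1+\sigma)q+O(\mathrm{poly}\cdot\alpha)$. This proves (5).

Now put $E(t)=X(t)X(t)^\dagger-1$. The unitary polar factor of $X(t)$ lies in $L$, because taking polar factors commutes with transposition. It is within $\|E(t)\|$ of $X(t)$, and so lies in $\mathcal B$ for $|t|\le1/\mathrm{poly}$. Applying (5) to it gives
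$$\|E''\|\le\mathrm{poly}\,(\|E\|+\|E'\|+\nu).$$
As $E(0)=0$ and $\|E'(0)\|\le\nu$, Grönwall's inequality completes the proof. ∎

Suppose from now on that $s_r<e^{-\ell^3}$, and put $s=\max(s_r,2^{-d^3})$. Let $\mathcal V\subset\mathbb R^N$ be an $r$-dimensional space such that $\mathcal VU\subset(\Gamma U)^\perp$ is spanned by eigenvectors for $s_1,\dots,s_r$. Orthogonality to $\Gamma U$ says that
$$\sum_j\Theta_{ij}|U_{ij}|^2=\sum_i\Theta_{ij}|U_{ij}|^2=0\qquad(\Theta\in\mathcal V).\tag{6}$$
For $\Theta\in\mathcal V$ with $\|\Theta\|_\infty=1$, Lemmas 6 and 4 give
$$\|H_p(U)\|\le\mathrm{poly}^{p+1}s\qquad(p\ge1).\tag{7}$$

**Lemma 7.** *There is $\Theta\in\mathcal V$ with $\|\Theta\|_\infty=1$ and $\|\Theta\|_1\gtrsim rd^{1/12}$.*

*Proof.* Take any $\Theta\in\mathcal V$ with $\|\Theta\|_\infty=1$. Put $Z_p=\Theta^pU$, $\ z_p=\max_a|\Theta_a|^p|u_a|$ and $f=\|Z_1\|\ge1/\mathrm{poly}$. Multiplying (7) by $U$ for $p=2,3$ gives
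$$\|Z_2+\sigma Z_2\|\le3f^2,\qquad\|Z_3-\sigma Z_3\|\le6f\|Z_2\|+f^3.$$

Let $I=\{a:|u_a|\le1/(2\ell^2d)\}$. Lemma 1(a) gives $|I|\le d/(4\ell^2)$, so $2\mu^2|I|\le1/2$. By (3), each coordinate of $\sigma Z_p$ has modulus at most
$$2\mu^2\sum_b|\Theta_b|^p|u_b|\le\tfrac12z_p+4\ell^4f^2\max_{b\notin I}|\Theta_b|^{p-2}.$$

The case $p=2$ gives $z_2\lesssim f^2$. Hence $\max_{b\notin I}|\Theta_b|\lesssim\sqrt d\,f$, and
$$\|Z_2\|^2\le|I|z_2^2+f^2\max_{b\notin I}\Theta_b^2\lesssim df^4.$$
The case $p=3$ now gives $z_3\lesssim\sqrt d\,f^3$. Since $d^{-3/2}\lesssim|u_a|\lesssim d^{-1/2}$, we conclude that
$$|\Theta_a|\lesssim d^{2/3}\|\Theta U\|,\qquad|\Theta_a||u_a|^2\lesssim d^{-3/4}\|\Theta U\|.$$
By homogeneity these bounds hold on all of $\mathcal V$.

Now take a basis of $\mathcal V$ that is orthonormal for the norm $\|\Theta U\|$, and let $\Theta$ be the sum of its elements with random signs. By Hoeffding's inequality, some choice of signs has $\|\Theta\|_\infty\lesssim d^{2/3}$ and $\max_a|\Theta_a||u_a|^2\lesssim d^{-3/4}$. Then $r=\sum\Theta_a^2|u_a|^2\lesssim d^{-3/4}\|\Theta\|_1$. Rescaling proves the lemma. ∎

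Fix this $\Theta$, and put
$$X(t)=e^{it\Theta}U,\qquad S(t)=e^{-it\Theta}\sigma_{X(t)}e^{it\Theta}=\sum_pS_pt^p.$$
We regard the antilinear maps $S(t)$ as real $2N\times2N$ matrices. Their entries are trigonometric sums with frequencies at most $4$, so $\|S^{(p)}(t)\|\le\mathrm{poly}\cdot4^p$.

**Lemma 8.** *There is an operator $\Lambda$ with $\|\Lambda\|\le\mathrm{poly}$ such that, for all $p\ge0$,*
$$\|S_{p+1}-S_1(-\Lambda)^p\|\le\mathrm{poly}^{p+1}s^{1/4}.$$

*Proof.* Put $h=s^{1/4}$ and $v=\Theta U$, and choose a dyadic $x\in[h^2,2h^2]$. Let $Y$ belong to an orthonormal basis of $T_UL$, and put $V=e^{hYU^\dagger}U$ and $v'=R_x(V)v$.

We have $\|R_x(U)v-v\|\le s\|v\|/x$, so Lemma 3 gives $\|v'-v\|\le\mathrm{poly}\cdot h$. Moreover $(1-W_V)v'=x(v-v')$ has norm at most $\mathrm{poly}\cdot h^2$. Both estimates persist when $v'$ is replaced by $\frac12(1+\tau_V)v'$, by (1) and the bound $\|\tau_V-\tau_U\|\le\mathrm{poly}\cdot h$. This new vector is fixed by $\tau_V$, so it equals $(\Theta+h\Xi)V$ for a real $\Xi$ with $\|\Xi\|\le\mathrm{poly}$.

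By Lemma 6, both $X(t)$ and
$$e^{it(\Theta+h\Xi)}V=X(t)+he^{it\Theta}(Y+it\,\Xi U)+O(\mathrm{poly}\cdot h^2)$$
are unitary up to an error $\mathrm{poly}\cdot h^2$ for $|t|\le t_0$. Subtract the two unitarity relations, divide by $h$ and multiply on the right by $X(t)$. This gives
$$\|(1+S(t))(Y+it\,\Xi U)\|\le\mathrm{poly}\cdot h.$$

Set $\Lambda Y=i\,\Xi U$ on the basis, and extend $\Lambda$ complex linearly to $M$. Since $\sigma Y=-Y$, the antilinear map $S(t)(1+t\Lambda)-(1+t\Lambda)\sigma$ has norm at most $\mathrm{poly}\cdot h$ for $|t|\le t_0$. Lemma 4 gives $\|S_p+S_{p-1}\Lambda\|\le\mathrm{poly}^{p+1}h$ for $p\ge2$. The claim follows by iteration. ∎

Put $K=\lfloor c\log(1/s)/\ell\rfloor$ and $t_1=K/100$. Then $c\ell^2-1\le K\le d^3$. Call a quantity *negligible* if it is eventually smaller than every negative power of $d$. For $c$ small enough, the errors of the two forms
$$\mathrm{poly}^Ks^{1/4}\qquad\text{and}\qquad\mathrm{poly}\sum_{p\ge K}\frac{(4t_1)^p}{p!}\tag{8}$$
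that occur below are negligible. In particular, splitting its Taylor series at order $K$ and using (7), we see that $X(t)X(t)^\dagger-1$ is negligible on all of $[0,t_1]$.

**Lemma 9.** *For $0\le t\le t_1$ we have $\|S'(t)\|_{\rm tr}\ge c\|\Theta\|_1$.*

*Proof.* Let $V\in L$ be the polar factor of $X(t)$, and put $Z=\Theta V$ and $P=P(V)$. Up to a negligible error, $ie^{it\Theta}S'(t)e^{-it\Theta}$ is the map
$$Y\mapsto\Theta\sigma_VY+\sigma_V\Theta Y-ZY^\dagger V-VY^\dagger Z.$$
Pair the image of $e_a$ with $\sigma_Ve_a$. The first two terms give $(P\Theta)_a+\Theta_a$. The last two give $-\operatorname{tr}(V^\dagger Z\,e_a^\dagger e_a)$ and $-\operatorname{tr}(ZV^\dagger e_ae_a^\dagger)$. These are negligible by (6), since $e_a^\dagger e_a$ and $e_ae_a^\dagger$ are diagonal. Both $(e_a)$ and $(\sigma_Ve_a)$ are orthonormal, so $\|S'(t)\|_{\rm tr}\ge\|(1+P)\Theta\|_1$ up to a negligible error.

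By Lemma 1(c), any two rows of $P$ overlap in mass at least $c$. Hence $P$ contracts vectors of sum zero by a factor $1-c$ in $\|\cdot\|_1$. Write $\Theta=\Theta^0+\Theta^1$, with $\Theta^0$ of sum zero and $\Theta^1$ constant. Taking sums gives $2\|\Theta^1\|_1\le\|(1+P)\Theta\|_1$. Consequently
$$c\|\Theta^0\|_1\le\|(1+P)\Theta^0\|_1\le2\|(1+P)\Theta\|_1.$$
Since $\|\Theta\|_1\ge1$, the negligible error can be absorbed. ∎

*Proof of Theorem 2(b).* Put $\Phi(t)=\sum_{p<K}(-t\Lambda)^p$. For distinct $t,t'\in[0,t_1]$, Lemma 8 and (8) give
$$\frac{S(t)-S(t')}{t-t'}=\sum_{p,q\ge0}S_{p+q+1}t^pt'^q=S_1\Phi(t)\Phi(t')+\text{negligible}.\tag{9}$$

Let $\lambda=d^{-C}$ with $C$ large, and form the block matrix
$$\mathcal L_{jk}=\frac{S(j\lambda)-S((k+\frac12)\lambda)}{j-k-\frac12},\qquad0\le j,k<\lfloor t_1/\lambda\rfloor.$$
The scalar matrix $(j-k-\frac12)^{-1}$ has operator norm at most $\pi$, since its Toeplitz symbol has modulus $\pi$. As $\|S(t)\|_{\rm op}\le2$, it follows that $\|\mathcal L\|_{\rm op}\le4\pi$. The matrix $\mathcal L$ has polynomial size, and by (9) it differs negligibly from a matrix of rank at most $2N$. Therefore $\|\mathcal L\|_{\rm tr}\le CN$.

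The diagonal blocks are $\lambda S'(j\lambda)+O(\mathrm{poly}\cdot\lambda^2)$, and their trace norms sum to at most $\|\mathcal L\|_{\rm tr}$. Lemma 9 thus gives $t_1\|\Theta\|_1\le CN$. By Lemma 7, $\log(1/s)\lesssim d^{23/12}/r$. This rules out $s=2^{-d^3}$, so $s=s_r$. ∎

### 3.3 The determinant

*Proof of Theorem 2(c).* We have
$$\log|\det(1-(1-\eta)W)|=-N\operatorname{Re}\int_0^{1-\eta}m(\rho)\frac{d\rho}\rho.$$
Use $|m(\rho)|\le2\rho$ for $\rho\le\eta$, and Lemma 5 elsewhere. The modulus of this quantity then has expectation at most $C\eta N\ell$. It differs from $\frac12\sum_r\log(\eta^2+s_r^2)$ by $O(\eta N+d\ell)$. By Markov's inequality, it remains to bound $\sum_r\log(1+\eta^2/s_r^2)$.

For $s_r\ge e^{-\ell^3}$, use $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. Together with (4), this bounds the sum of these terms by $C\ell^3\eta N$. Each remaining term is at most $2\log(1/s_r)$, so by part (b) their sum is $\lesssim d^{23/12}\le\eta N$. ∎

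## 4. Proof of Theorem 1

### 4.1 A, AI and AII

Let $\mathcal G\subset L$ be the set on which Lemma 1(a), Lemma 1(b) and Theorem 2 hold. It is a union of classes and has probability $1-o(1)$. We first show that solutions in $\mathcal G$ cannot cluster.

**Lemma 10.** *Let $\varepsilon$ be a small constant and let $\mathcal S=\mathcal G\cap B^{-1}(y)$. Uniformly in $y$, at most $\exp(C\varepsilon^{1/4}N+o(N))$ classes of $\mathcal S$ lie within distance $\varepsilon\sqrt d$ of any given one.*

*Proof.* Call $U,V\in\mathcal S$ *$\delta$-close* if $\|U-V\|_{\rm op}\le\delta$ and $|u_a-v_a|\le\delta|u_a|$ for all $a$. Suppose $U$ and $V$ are both $\delta$-close to $U_1\in\mathcal S$. Put $\Delta=U-V$ and $X=(U+V)/2$. Then
$$\Delta X^\dagger+X\Delta^\dagger=0,\qquad\operatorname{Re}(\bar X_a\Delta_a)=0.$$
Replacing $X$ by $U_1$, and taking $\sigma,\tau,W$ at $U_1$, we obtain
$$\|(1+\sigma)\Delta\|\le2\delta\|\Delta\|,\quad\|(1+\tau)\Delta\|\le2\delta\|\Delta\|,\quad\|(1-W)\Delta\|\le4\delta\|\Delta\|.\tag{10}$$
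We use this to cover the part of $\mathcal S$ in a ball of radius $\rho$ by balls of radius $\rho/2$, all centred in $\mathcal S$.

*Radii $d^{-4}\le\rho\le\varepsilon\sqrt d$.* Let $U_0$ be the centre, and put $\delta=\max\{(\rho/\sqrt d)^{1/3},\eta\}$, so that $\rho^2\le\delta^6d$. Let $U\in\mathcal S$ satisfy $\|U-U_0\|\le\rho$.

By Lemma 1(a), at most $C\delta N$ coordinates have $|u_a|\le\delta/\sqrt d$. Among the others, at most $4\delta^2d^2$ of the phases $u_a/u_{0,a}$ differ from $1$ by more than $\delta/2$. Also, $U-U_0$ has operator norm at most $2$, and at most $16\delta^4d$ of its singular values exceed $\delta/4$. Volumetric nets for sparse vectors and for low rank matrices therefore split these $U$ into $\exp(CN\delta\log(1/\delta))$ cells, each consisting of mutually $\delta$-close matrices.

Pick $U_1$ in a cell, and let $\Pi$ be the spectral projection of $W_{U_1}$ onto $|1-w|\le8\delta$. By (10), all differences in the cell satisfy $\|\Delta\|\le2\|\Pi\Delta\|$. By Theorem 2(a), $\Pi$ has rank at most $C\delta N$. So $e^{C\delta N}$ balls of radius $\rho/2$ cover the cell. The product of all these counts over dyadic radii is at most $\exp(C\varepsilon^{1/4}N+C\eta\ell^2N)$.

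*Radii $\rho\le d^{-4}$.* We now cover classes, using the metric $\operatorname{dist}$. Represent each class within $\rho$ of the centre $U_1$ by a point nearest to $U_1$. These points are $\delta$-close to $U_1$ with $\delta=d^2\rho$, and their differences satisfy $\operatorname{Im}\langle\Theta U_1,\Delta\rangle=0$ for $\Theta\in\Gamma$. By the second bound in (10), the component of $\Delta$ in the complex span of $\Gamma U_1$ then has norm at most $\delta\|\Delta\|$.

Thus $\|\Delta\|\le2\|\Pi\Delta\|$ still holds when $\Pi$ retains only the eigenvectors with $s_r\le8\delta$. Halving the radius costs a factor $\exp(C\operatorname{rank}\Pi)$. By Theorem 2, uniformly over centres, this rank is:

- at most $C\eta N$ in all cases;
- $\lesssim d^{23/12}/\log(1/\delta)$ once $8\delta<e^{-\ell^3}$;
- zero once $\delta<e^{-d^2}$, at which point each ball contains a single class.

The sum of these bounds over dyadic radii is $o(N)$. ∎

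*Proof of (i) and (ii).* Let $E\subset\mathcal G$ be a measurable set that meets each fibre of $B$ in at most $n$ classes. Each class has volume $e^{O(d\ell)}$. The coarea formula gives
$$\Pr[E]\cdot\operatorname{Vol}L\cdot\inf_{\mathcal G}\operatorname{Jac}\le n\,e^{O(d\ell)}\operatorname{Vol}\mathcal P.$$
By (2), Lemma 1(b) and Theorem 2(c), on $\mathcal G$ we have
$$\log\operatorname{Jac}\ge\tfrac N2(\log(d/N)-\gamma)-o(N).$$
When we insert Lemma 2, the terms in $\log(d/N)$ cancel, leaving
$$\Pr[E]\le n\exp\Big(-N\big[\tfrac12\log2\pi+\tfrac34-\tfrac12\gamma-1\big]+o(N)\Big)=n\,e^{-c_*N+o(N)}.\tag{11}$$

For (i), let $E$ be the subset of $\mathcal G$ on which the rule succeeds. The classes within $\varepsilon\sqrt d$ of one member of the list are within $2\varepsilon\sqrt d$ of each other. By Lemma 10 we may take
$$n=\exp\big((c_*-\theta+C\varepsilon^{1/4})N+o(N)\big).$$
Choose $\varepsilon$ with $C\varepsilon^{1/4}\le\theta/2$. Then (11) tends to zero, and so does $\Pr[L\setminus\mathcal G]$.

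For (ii), let $E$ be the subset of $\mathcal G$ on which the conclusion fails. Failure is a semialgebraic condition, so $E$ is measurable. In each fibre that meets $E$, a maximal $\varepsilon\sqrt d$-separated family serves as a list, and the same estimate applies. ∎

*Proof of (iii).* The function $\operatorname{Jac}^2$ is real analytic on the connected manifold $L$ and is nonzero on $\mathcal G$, so it is nonzero almost everywhere. Hence $B(U)$ has a density on $\mathcal P$. By Sard's theorem it is almost surely a regular value $y$ with positive coordinates. At each $V$ in its fibre, $\ker dB=i\Gamma V$.

Choose $\dim\Gamma$ indices that form a coordinate system on $\Gamma$. Each class has a representative with $\operatorname{Im}v_a=0$ at these indices. Together with $VV^\dagger=1$ and $|v_a|^2=y_a$, this gives equations of degree at most two in $2N$ real unknowns. Their differential is injective at every real solution, so each real solution is an isolated complex solution. Bézout's inequality allows at most $2^{2N}$ of these. ∎

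### 4.2 DIII

A member of DIII with the same Born distributions as $U$ has entries $\epsilon_{ij}U_{ij}$, for symmetric signs $\epsilon_{ij}$ with $i\ne j$. There are finitely many sign patterns. It therefore suffices to classify those for which $(\epsilon_{ij}U_{ij})$ is orthogonal with positive probability.

By analyticity, such a pattern works on a whole connected component of the antisymmetric orthogonal matrices. Conjugating by a diagonal reflection shows that it works on both components.

Given distinct $i,j,k,l$, choose $U$ with $U_{ij}=U_{il}=U_{kj}=-U_{kl}=1/\sqrt2$. Orthogonality of the signed rows $i$ and $k$ gives
$$\epsilon_{ij}\epsilon_{kj}=\epsilon_{il}\epsilon_{kl}.$$
After conjugating by a diagonal sign matrix, we may assume $\epsilon_{1j}=1$ for all $j$. The relation with $i=1$, together with symmetry, shows that all $\epsilon_{kj}$ with $k,j\ne1$ are equal. If their common value is $1$, the matrix is $U$. Otherwise it is $-DUD$ with $D=\operatorname{diag}(-1,1,\dots,1)$. This completes the proof of Theorem 1. ∎

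## 5. Discussion

The hardness bounds of [2] hardly distinguish AI, AII and DIII. The information carried by the Born distributions does distinguish them. For DIII it identifies the circuit. For each circular ensemble it leaves at least $c_*/\log2\approx0.55$ bits per real parameter undetermined, and nearly all of this ambiguity remains when a small constant error is allowed.

We have determined the order $e^{\Theta(d^2)}$ of the typical number of solutions, but not its exact exponential rate. A matching upper bound would have to control solutions with atypically large Jacobian. It would also have to show that the law of $B(U)$ is not concentrated on an exponentially small part of $\mathcal P$. Our estimates are asymptotic, and give no useful value for the first dimension in which the bound of [7] fails. Finally, the DIII statement concerns uniqueness only, and we do not know whether the signs can be recovered in time polynomial in $d$.

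## Appendix A. Remaining details

*Proof of Lemma 1.* In type A, $|U_{ij}|^2\sim\mathrm{Beta}(1,d-1)$. The other marginals are computed in [2, Section 4]:

- in AII, $|U_{ij}|^2\sim\mathrm{Beta}(1,d-2)$ for $i\ne j$;
- in AI, $|U_{ii}|^2\sim\mathrm{Beta}(1,\frac{d-1}2)$, and for $i\ne j$, $|U_{ij}|^2$ is a product of independent $\mathrm{Beta}(\frac{d-1}2,1)$ and $\mathrm{Beta}(1,d-2)$ variables.

These laws give the density and tail bounds, and $\mathbb E\log|u_a|^2=\log(d/N)-\gamma+O(1/d)$.

A union bound controls $\mu$, and shows that $\min|u_a|\ge d^{-2}$ with high probability. The expectation of $\sum|u_a|^{-2}$ on the latter event is $O(d^3\ell)$, so Markov's inequality gives the second bound in (a).

For the other two sums, replace $|u_a|$ by $\max(|u_a|,d^{-5/6})$. In mean, this changes $\sum\log|u_a|$ by $O(d^{4/3})$ and $\sum|u_a|^{-1}$ by $O(d^{13/6})$. The truncated sums have Lipschitz constants at most $d^{11/6}$ and $d^{8/3}$. A $1$-Lipschitz function on $\mathbb U(d)$, and hence on $L$, has variance $O(1/d)$ [10, Theorem 5.17]. Chebyshev's inequality now completes (a) and (b).

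For (c), let $a=(i,j)$ and $b=(k,l)$. In type A, $P_{ab}=|V_{kj}V_{il}|^2$. Each row and column of $U$ is uniform on the sphere. With probability $1-e^{-cd}$, nine tenths of its entries therefore have modulus at least $c/\sqrt d$, which suffices.

In AI and AII, for distinct $i,j,k,l$,
$$\sqrt{P_{ab}}\ge\big||V_{kj}V_{li}|-|V_{ki}V_{lj}|\big|.$$
Consider the $(d-2)\times2$ matrix $A=(U_{ki},U_{kj})_{k\ne i,j}$. Its law is invariant under left multiplication by $\mathbb U(d-2)$. It may thus be realised as $Z(Z^\dagger Z)^{-1/2}(A^\dagger A)^{1/2}$, with $Z$ a standard complex Gaussian matrix. Since $A^\dagger A=1+O(\mu^2)$, with probability $1-O(d^{-3})$ the entries of $Z$ are at most $\ell$ in modulus and those of $\sqrt dA-Z$ are $O(d^{-1/4})$.

For a small constant $c$, the expected fraction of pairs $k\ne l$ with $\big||Z_{k2}Z_{l1}|-|Z_{k1}Z_{l2}|\big|<c$ is below $0.1$. By the bounded differences inequality, this fraction is below $0.2$ with probability $1-e^{-cd}$. For $a=(i,i)$ in AI we have $P_{ab}=2|V_{ki}V_{li}|^2$ when $k\ne l$, and the same coupling applies. A union bound over $a$ completes the proof. ∎

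*Proof of Lemma 2.* Fibring the groups over spheres gives their Hilbert–Schmidt volumes. Up to factors $2^{O(d)}$, the volumes of $\mathbb U(d)$, $\mathbb O(d)$ and the symplectic subgroup of $\mathbb U(d)$ are
$$2^{d^2/2}\prod_{j\le d}|S^{2j-1}|,\qquad2^{d^2/4}\prod_{j\le d}|S^{j-1}|,\qquad2^{d^2/2}\prod_{j\le d/2}|S^{4j-1}|.$$
By Stirling's formula, each has logarithm $\frac n2(\log(2\pi d/n)+\frac32)+O(d\ell)$, where $n$ is the dimension of the group. This settles type A.

The maps $g\mapsto g^{\mathsf T}g$ and $g\mapsto g^{\mathsf T}Jg$ double lengths orthogonal to their fibres. Hence $\operatorname{Vol}L$ is $2^N\operatorname{Vol}\mathbb U(d)$ divided by the volume of the stabiliser, which gives the stated formula for AI and AII.

The polytope $\mathcal P$ lies in $\{\sum y_a=d\}$ and contains a point with all coordinates at least $1/d$. At that point place a ball of dimension $N-N'$ and radius $d^{-2}$, orthogonal to $\mathcal P$. The convex hull of the ball and $\mathcal P$ has volume
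$$\operatorname{Vol}\mathcal P\cdot\operatorname{Vol}(\text{ball})\Big/\binom N{N'}=e^{-O(d\ell)}\operatorname{Vol}\mathcal P.$$
It lies in the simplex $\{y\ge0,\ \sum y_a\le d+1/d\}$, whose volume is at most $e\,(ed/N)^N$. ∎

*Proof of Lemma 3.* We start with a fact about polynomials. Let $p\ne0$ have degree at most $D$ on $\mathbb R^n$, and let $y$ be uniform in $[-1,1]^n$. We claim that, with probability at least $1-2\delta$,
$$|p(y+z)-p(y)|\le\tfrac12|p(y)|\quad\text{whenever }\|z\|_\infty\le\frac\delta{24n^2D^2}.\tag{12}$$

Put $\rho=\delta/(nD)$ and fix $e\in[-1,1]^n$. Slicing the cube into lines parallel to $e$ shows that $t\mapsto p(y+te)$ has a complex zero in $|t|\le\rho$ with probability at most $nD\rho=\delta$. So with probability at least $1-2\delta$, there is no such zero for at least half of the directions $e$ in the cube.

For these $e$, factorisation bounds the coefficient $p_j(e)$ of $t^j$ by $(D/\rho)^j|p(y)|$. The Remez inequality of [11] says that a polynomial of degree $j$, bounded by $1$ on half of a convex body in $\mathbb R^n$, is bounded by $(8n)^j$ on all of it. Since $p_j$ is homogeneous of degree $j$, we get $|p_j(z)|\le3^{-j}|p(y)|$ for the $z$ in (12). Summing over $j\ge1$ proves the claim.

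Now sample the Haar unitary that defines $U$ as $g=g_0(1-Y)^{-1}(1+Y)$. Here $g_0$ is Haar random, and $Y$ is an independent anti-Hermitian matrix with orthonormal coordinates $y$ uniform in $[-1,1]^{d^2}$. Condition on $g_0$.

The real and imaginary parts of the entries of $R_x$ are rational functions $F=p/q$ of $y$. They have degree at most $D=\mathrm{poly}$ and are bounded by $1$, whatever the value of $x$. On almost every coordinate line, $F$ is constant or takes each value at most $D$ times, so its total variation is at most $2D$. Therefore $\mathbb E|\partial_jF|\le D$.

Apply Markov's inequality to $|\partial_jF(y)|$, and apply (12) to the numerator and denominator of $\partial_jF$. There are only polynomially many choices of $F$, $j$ and $x$. With high probability, all these derivatives are therefore at most $\mathrm{poly}$ throughout a ball of radius $1/\mathrm{poly}$ about $y$.

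On this ball the Cayley transform is bi-Lipschitz with polynomial constants, and $g\mapsto U$ is a Riemannian submersion up to a constant factor. The derivative bounds thus hold on a ball of radius $1/\mathrm{poly}$ about $U$ in $L$. After shrinking the ball, the lower bound on the coordinates follows from Lemma 1(a). ∎

*Proof of Lemma 4.* Put $n=\lceil\log(1/\nu)\rceil\le d^3$. On $[-t_0,t_0]$, the Taylor polynomial of $F$ of degree $n$ has norm at most $\nu+\mathrm{poly}\cdot3^{-n}\le\mathrm{poly}\cdot\nu$. Iterating Markov's inequality for polynomials gives $\|F^{(p)}(0)\|\le(n^2/t_0)^p\,\mathrm{poly}\cdot\nu$ for $p\le n$. For $p>n$, use $8^p\le(8e)^p\nu$. ∎
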